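# Subdifferential of the Supremum without Compactification: A Generic Formula Characterizing Reflexivity among Separable Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider an arbitrary family of proper lower semicontinuous convex functions on a separable reflexive Banach space, and add uniformly Lipschitz convex perturbations to its members. For all perturbations outside a σ-porous set, the subdifferential of the perturbed supremum is given, at every point of its domain, by the formula known for compact index sets. No limit functions are needed. On the interior of its domain, the perturbed supremum is locally the maximum of finitely many members. A version with compact active sets holds for complete metric index sets and data that are upper semicontinuous in the index. The result fails in every nonreflexive space. In every infinite-dimensional separable space it also fails if only constant or affine perturbations are allowed. Under Slater's condition, we derive KKT conditions for generic infinite convex programs.

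**Keywords** Supremum of convex functions · Subdifferentials · Variational principles · Reflexivity · Porosity · Infinite convex programming

**Mathematics Subject Classification (2020)** 46N10 · 46B10 · 49J52 · 90C34

## 1 Introduction

Let $f:=\sup_{t\in T}f_t$ be a supremum of convex functions on a Banach space $X$, and let $T(x)$ be the set of indices at which $f(x)$ is attained. A basic problem of convex analysis is to recover $\partial f(x)$ from the subdifferentials at $x$ of the active functions $f_t$, $t\in T(x)$. Its solutions provide the multiplier rules for programs with infinitely many constraints.

The classical answers of Valadier [19] and of Ioffe and Levin [15] require $T$ to be compact and the data to be upper semicontinuous in $t$. Under these two hypotheses, and with no continuity in $x$, one has
$$
\partial f(x)=\bigcap_{L\in\mathcal F(x)}\operatorname{co}\Big\{\bigcup_{t\in T(x)}\partial(f_t+\mathrm I_{L\cap\operatorname{dom}f})(x)\Big\},\tag{1}
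$$
where $\mathcal F(x)$ consists of the finite-dimensional subspaces containing $x$ (see [3, Proposition 1]).

Without compactness, $T(x)$ may be empty. One remedy uses almost active indices, together with approximate subgradients or subgradients at nearby points [1, 14, 17]. Correa, Hantoute and López [3, 4] found another, which keeps exact subgradients at $x$. They add to the family one limit function for each point of the Stone–Čech compactification of $T$, and prove (1) for the enlarged family. A limit function also appears in the duality theory of [13]. These new functions are not part of the data, and [3, Example 1] shows that some families need them.

We ask how common such families are. Can an arbitrarily small change of the data make (1) true at *all* points, with no enlargement? Do most small changes have this effect?

The difficulty lies in the words "all points". Generic variational principles [2, 6, 10] and generic results in semi-infinite programming [12] concern the solution of one problem. Here there is a maximization problem over $T$ for every $x$, and in infinite dimension the set of these $x$ is not σ-compact. The parametric principles of [5, 11] treat all parameters at once, but they rely on convexity in the variable being optimized, which here is the index. There is also a geometric obstruction: a norm on an infinite-dimensional reflexive space is never an everywhere attained supremum of countably many linear functionals (see [9]).

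Nevertheless, the answer is positive, and among separable spaces it characterizes reflexivity. We replace $f_t$ by $f_t+h_t$, where the $h_t$ are convex, uniformly Lipschitz and uniformly bounded at the origin.

- **Theorem 1.** Let $X$ be separable and reflexive, $T$ any set, and the $f_t$ proper, lower semicontinuous and convex. For all $h$ outside a σ-porous set, the perturbed family satisfies (1) at every point of $\operatorname{dom}f$. Near each interior point of $\operatorname{dom}f$, its supremum is the maximum of finitely many members. There is a corresponding statement, with compact active sets, for complete metric $T$ and data that are upper semicontinuous in $t$.
- **Theorem 2.** Every nonreflexive Banach space carries a sequence of linear functions for which (1) fails somewhere after every small perturbation.
- **Theorem 3.** Every infinite-dimensional separable Banach space carries a sequence of linear functions for which (1) fails somewhere after every small *affine* perturbation.

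Taking $f_t=0$, we see that the supremum of a typical equi-Lipschitz family of convex functions on $\ell_2$ is locally a finite maximum. The analogous statement for affine families is false.

The new ingredient is the perturbation $\varepsilon\operatorname{dist}(\cdot,L_n)$, where the $L_n$ are increasing finite-dimensional subspaces with dense union. These functions tend to zero pointwise, so they do not affect the limit functions. Yet each of them grows linearly along weakly null directions. This growth lets finitely many members control the limit functions on a noncompact set.

Section 2 fixes the notation. Section 3 gives a condition, called tightness, under which the limit functions can be discarded. Section 4 proves that tightness is generic, and includes an example from best approximation. Section 5 contains the converse results. Section 6 derives optimality conditions.

## 2 Notation

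Throughout, $X$ is a real Banach space with dual $X^*$ and closed unit ball $B_X$. We write $\Gamma_0(X)$ for the proper lower semicontinuous (lsc) convex functions on $X$, and $\mathrm I_A$ for the indicator function of $A$. The symbols $\operatorname{co}$ and $\overline{\operatorname{co}}$ denote the convex and the $w^*$-closed convex hull. The slope of a continuous affine function $\ell$ is $\nabla\ell\in X^*$. We set $\sup\emptyset=-\infty$ and $s^+=\max\{s,0\}$.

We use two standard facts.

**(F1)** A convex function $X\to[-\infty,+\infty]$ that is finite at $x$ and bounded above near $x$ is proper and continuous at $x$. Its subdifferential at $x$ is nonempty and $w^*$-compact, and has the directional derivative as its support function. This applies to any member of $\Gamma_0(X)$ at the interior points of its domain [20].

**(F2)** Finitely many real convex functions on a convex set are either all negative at a common point, or have a convex combination that is nonnegative on the set [8].

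A subset $A$ of a metric space is *porous* if for every $a\in A$ there is $\lambda>0$ with the following property: for each small $s>0$, some open ball of radius $\lambda s$, with center at distance at most $s$ from $a$, misses $A$. A countable union of porous sets is *σ-porous*. Such a set is meager, so in a complete space its complement contains a dense $G_\delta$ set.

## 3 Preliminary Results

We consider families $\{f_t,\ t\in T\}$, with supremum $f$, that satisfy the following hypothesis.

**(H)** $(T,d)$ is a nonempty complete metric space with $d\le1$; each $f_t$ belongs to $\Gamma_0(X)$; $\operatorname{dom}f\ne\emptyset$; and $t\mapsto f_t(z)$ is upper semicontinuous (usc) for every $z\in\operatorname{dom}f$.

We call $T$ *discrete* if $d$ takes only the values $0$ and $1$. The conditions on the index are then automatic, so every index set is covered.

Let $\widehat T\supset T$ be the Stone–Čech compactification. The limit functions of [3] are
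$$
f_\gamma(z):=\inf_{U}\ \sup_{t\in U\cap T}f_t(z),\qquad\gamma\in\widehat T,
$$
where $U$ runs through the neighborhoods of $\gamma$. For $z\in\operatorname{dom}f$, the function $\gamma\mapsto f_\gamma(z)$ is usc, extends $t\mapsto f_t(z)$, and has maximum $f(z)$. Hence $\widehat T(z):=\{\gamma:f_\gamma(z)=f(z)\}$ is nonempty and compact.

For $x\in\operatorname{dom}f$, let $\mathcal P(x)$ be the set of Radon probability measures on $T$ carried by $T(x)$. For $\mu\in\mathcal P(x)$, put
$$
f_\mu(z):=\int_Tf_t(z)\,d\mu(t)\quad\text{if }z\in\operatorname{dom}f,\qquad f_\mu(z):=+\infty\quad\text{otherwise}.
$$
For $r\in\mathcal R:=\{1/2,1/3,\dots\}$, define the *tail function*
$$
f^{(r)}(z):=\inf_F\ \sup\{f_t(z):d(t,F)\ge r\},
$$
where $F$ runs through the nonempty finite subsets of $T$. It is convex, being the limit of a decreasing net of convex functions, and $f^{(r)}\le f$. For $T=\mathbb N$ discrete, it is the function $\limsup_nf_n$ used in [13].

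**Definition 1** An *$r$-contact* is a pair $(x,\ell)$, with $x\in\operatorname{dom}f$ and $\ell$ continuous and affine, such that
$$
\ell\le rf^{(r)}+(1-r)f\ \text{ on }\operatorname{dom}f,\qquad\ell(x)=f(x).
$$
The family is *tight* if it has no $r$-contact for any $r\in\mathcal R$.

Informally, tightness says that no subgradient of $f$ gives positive weight to the tail. We need two lemmas of classical type. The first is an instance of Fan's minimax argument [7].

**Lemma 1** *Assume (H), and let $\ell\le f$ be affine. There is a Radon probability measure $\mu$ on $\widehat T$ such that $\ell(z)\le\int f_\gamma(z)\,d\mu(\gamma)$ for all $z\in\operatorname{dom}f$.*

*Proof* For $z\in\operatorname{dom}f$ and $\eta>0$, the probability measures with $\int f_\gamma(z)\,d\mu\ge\ell(z)-\eta$ form a $w^*$-compact set, because the integrand is usc. It suffices to check the finite intersection property.

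Fix $z_1,\dots,z_m\in\operatorname{dom}f$ and $\eta>0$. Suppose that the convex hull of the vectors $((f_t-\ell)(z_i))_{i\le m}$, $t\in T$, misses $(-\eta,\infty)^m$. Separation gives a probability vector $\pi$ with $\sum_i\pi_i(f_t-\ell)(z_i)\le-\eta$ for all $t$. By convexity, $(f-\ell)(\sum_i\pi_iz_i)\le-\eta$, which is impossible. So a finitely supported measure satisfies the $m$ inequalities. □

**Lemma 2** *Let $K$ be a nonempty open convex cone in a finite-dimensional space $E$, and let $(\Omega,\mu)$ be a probability space. Let $p_t:K\to\mathbb R$, $t\in\Omega$, be convex and positively homogeneous. Assume that, for every $v\in K$, the function $t\mapsto p_t(v)$ is integrable with nonnegative integral. Then some finite convex combination of the $p_t$ is nonnegative on $K$.*

*Proof* We use induction on $\dim E$, the case $E=\{0\}$ being trivial. Suppose that the conclusion fails. By (F2), each finite subfamily is negative at a common unit vector of $K$. By compactness of the sphere, some unit vector $e$ lies in the closure of $\{p_t<0\}$ for every $t$.

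If $v\in K$ and $s>0$, then $v+se\in K$. Sublinearity and continuity give $p_t(v+se)\le p_t(v)$. Thus
$$
q_t(v):=\lim_{s\to\infty}p_t(v+se)\le p_t(v)
$$
is a decreasing limit, and $\int q_t(v)\,d\mu\ge0$ by monotone convergence.

The $q_t$ are convex and positively homogeneous. Almost all of them are finite at a fixed point of the open set $K$, and hence on all of $K$. They are constant along the direction $e$, so they define functions on the image of $K$ in $E/\mathbb Re$. By induction, a finite convex combination of the $q_t$ is nonnegative. The same combination of the $p_t$ is then nonnegative, a contradiction. □

**Proposition 1** *Assume (H), and let the family be tight.*

*(a) For every $x\in\operatorname{dom}f$, formula (1) holds, and*
$$
\partial f(x)=\bigcup_{\mu\in\mathcal P(x)}\partial f_\mu(x).\tag{2}
$$

*(b) For every $x\in\operatorname{int}(\operatorname{dom}f)$, the set $T(x)=\widehat T(x)$ is nonempty and compact, and*
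$$
\partial f(x)=\overline{\operatorname{co}}\Big\{\bigcup_{t\in T(x)}\partial f_t(x)\Big\}.\tag{3}
$$

*(c) If $T$ is discrete and $x\in\operatorname{int}(\operatorname{dom}f)$, then $T(x)$ is finite and $\sup_{t\notin T(x)}f_t(x)<f(x)$. Moreover, $f=\max_{t\in T(x)}f_t$ near $x$, and (3) holds without the closure.*

*Proof* For $s\in T$, let $d_s$ be the continuous extension of $d(\cdot,s)$ to $\widehat T$. The function $\chi:=\inf_{s\in T}d_s$ is usc and vanishes on $T$.

Conversely, suppose that $d_{s_n}(\gamma)\to0$. Since $d(s_n,s_m)\le d_{s_n}(\gamma)+d_{s_m}(\gamma)$, the sequence $(s_n)$ converges to some $s\in T$, and $d_s(\gamma)=0$. A net in $T$ converging to $\gamma$ then converges to $s$, so $\gamma=s$. Thus $T=\{\chi=0\}$. We also have
$$
\chi(\gamma)>r\ \Longrightarrow\ f_\gamma\le f^{(r)},\tag{4}
$$
because $\{\min_{s\in F}d_s>r\}$ is then a neighborhood of $\gamma$ for every finite $F$.

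(a) Let $x^*\in\partial f(x)$ and $\ell:=f(x)+\langle x^*,\cdot-x\rangle$. Take $\mu$ from Lemma 1. If $\mu(\widehat T\setminus T)>0$, then $\mu\{\chi>r\}\ge r$ for some $r\in\mathcal R$. By (4), the pair $(x,\ell)$ is an $r$-contact, which is excluded. So $\mu$ is carried by $T$. Since $\int f_t(x)\,d\mu\ge f(x)$, it is carried by $T(x)$. Hence $x^*\in\partial f_\mu(x)$.

Next, let $\mu\in\mathcal P(x)$, $x^*\in\partial f_\mu(x)$ and $L\in\mathcal F(x)$, with $\ell$ defined as before. Put $D:=L\cap\operatorname{dom}f$. The cone $K:=\bigcup_{s>0}s(\operatorname{ri}D-x)$ is convex and open in $\operatorname{span}(D-x)$. For $t\in T(x)$ and $v\in K$, set
$$
p_t(v):=\lim_{s\downarrow0}\frac{(f_t-\ell)(x+sv)}{s}.
$$
For small $s$ these quotients are bounded above uniformly in $t$ and have nonnegative integrals. They decrease as $s\downarrow0$, so $\int p_t(v)\,d\mu\ge0$. In particular, almost all $p_t$ are finite at a fixed point of $K$, and hence on $K$.

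Lemma 2 gives $t_1,\dots,t_m\in T(x)$ and weights $\lambda_i>0$, with sum $1$, such that $\sum_i\lambda_if_{t_i}\ge\ell$ on $\operatorname{ri}D$. By convexity the inequality holds on $D$. The functions $f_{t_i}+\mathrm I_D$ have the same domain, so the sum rule in $L$ [18, Theorem 23.8] gives $x^*|_L=\sum_i\lambda_iy_i^*$, where $y_i^*\in L^*$ is a subgradient of $(f_{t_i}+\mathrm I_D)|_L$ at $x$.

Extend $y_2^*,\dots,y_m^*$ to $x_2^*,\dots,x_m^*\in X^*$, and define $x_1^*$ by $x^*=\sum_i\lambda_ix_i^*$. Then $x_i^*\in\partial(f_{t_i}+\mathrm I_D)(x)$ for all $i$. Thus $x^*$ belongs to the right-hand side of (1).

Finally, that right-hand side is contained in $\partial f(x)$. To check the subgradient inequality at $z\in\operatorname{dom}f$, take $L$ containing $x$ and $z$.

(b) If $f^{(r)}(x)=f(x)$, then (F1), applied to $rf^{(r)}+(1-r)f$ on $\operatorname{dom}f$, yields an $r$-contact. Hence
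$$
f^{(r)}(x)<f(x)\quad\text{for all }r\in\mathcal R,\tag{5}
$$
and (4) gives $\widehat T(x)=T(x)$.

Let $x^*\in\partial f(x)$ and $v\in X$. Formula (1), with $L$ containing $x$ and $v$, gives $\langle x^*,v\rangle\le\sup_{t\in T(x)}f_t'(x;v)$. By (F1) and separation, $x^*$ belongs to the right-hand side of (3). The reverse inclusion is clear.

(c) By (5), there is a finite $F$ with $\sup_{t\notin F}f_t(x)<f(x)$. This gives the first two assertions. If $T\ne T(x)$, the function $\sup_{t\notin T(x)}f_t$ is continuous at $x$ by (F1), so it is smaller than $f$ near $x$. The closure in (3) is superfluous, because the convex hull of finitely many $w^*$-compact convex sets is $w^*$-compact. □

## 4 Perturbation Approach

For a Lipschitz function $p:X\to\mathbb R$, put $\|p\|:=|p(0)|+\operatorname{Lip}(p)$. Then
$$
|p(x)|\le\|p\|\max\{1,\|x\|\}.\tag{6}
$$
Let $\mathcal C$ be the cone of convex Lipschitz functions, with the metric given by this norm. The space of *perturbations* $\mathcal H$ consists of the bounded continuous maps $h:T\to\mathcal C$, $t\mapsto h_t$. It is complete for the distance $\|h-h'\|:=\sup_t\|h_t-h'_t\|$. When $T$ is discrete, it contains all bounded families in $\mathcal C$.

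Given a family satisfying (H) and $h\in\mathcal H$, we write
$$
g_t:=f_t+h_t,\qquad g:=\sup_{t\in T}g_t,\qquad T_h(x):=\{t\in T:g_t(x)=g(x)\}.
$$
The perturbed family satisfies (H), and $\operatorname{dom}g=\operatorname{dom}f$. Its tail functions are denoted by $g^{(r)}$.

We can now state the main result.

**Theorem 1** *Let $X$ be separable and reflexive, and assume (H). There is a σ-porous set $\mathcal N\subset\mathcal H$ such that, for every $h\in\mathcal H\setminus\mathcal N$, the family $\{g_t\}$ is tight. In particular,*
$$
\partial g(x)=\bigcap_{L\in\mathcal F(x)}\operatorname{co}\Big\{\bigcup_{t\in T_h(x)}\partial(g_t+\mathrm I_{L\cap\operatorname{dom}f})(x)\Big\}\quad\text{for all }x\in\operatorname{dom}f,\tag{7}
$$
*and the other conclusions of Proposition 1 also hold for $\{g_t\}$.*

The proof rests on three lemmas. The first is a familiar estimate for measures of noncompactness.

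**Lemma 3** *Let $L\subset X$ be a finite-dimensional subspace. If a bounded net $(x_i)$ converges weakly to $x$ and $\|x_i-x\|\to\alpha$, then $\liminf_i\operatorname{dist}(x_i,L)\ge\alpha/2$.*

*Proof* Let $\alpha'$ be the lower limit, and let $y_i\in L$ be a nearest point to $x_i$. Along a subnet, $\|x_i-y_i\|\to\alpha'$ and $y_i\to y$ in norm. Weak lower semicontinuity of the norm gives $\|x-y\|\le\alpha'$. Hence $\alpha\le\alpha'+\|y-x\|\le2\alpha'$. □

For $r\in\mathcal R$ and $c>0$, let $\mathcal K(r,c)$ be the set of $h\in\mathcal H$ such that
$$
\sup_{t\in T}\ \liminf_i g_t(x_i)\ \ge\ g^{(r)}(x)+c\alpha\tag{8}
$$
whenever a bounded net $(x_i)$ converges weakly to a point $x\in\operatorname{dom}f$ and $\|x_i-x\|\to\alpha$. This inequality will replace norm compactness of balls.

For fixed $r$ and nonempty $S\subset T$, we use the bump function
$$
\beta_S(t):=\big(1-d(t,S)/r\big)^+.
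$$
The next lemma is the key step. It shows that a small perturbation produces (8), and that further small perturbations preserve it.

**Lemma 4** *Let $X$ be separable, assume (H), and fix $r\in\mathcal R$. For every $h^0\in\mathcal H$ and $\varepsilon>0$, there is $h^1\in\mathcal H$ with $\|h^1-h^0\|\le4\varepsilon$ such that*
$$
\{h\in\mathcal H:\|h-h^1\|<\varepsilon/8\}\subset\mathcal K(r,\varepsilon/8).
$$

*Proof* Put $g_t^0:=f_t+h_t^0$ and $g^0:=\sup_tg_t^0$. The complements of the epigraphs of the $g_t^0$ are open in the separable space $X\times\mathbb R$. By the Lindelöf property, there is a sequence $(t_n)$ in $T$ with $g^0=\sup_ng^0_{t_n}$. Define
$$
\sigma_0:=0,\qquad\sigma_n:=\beta_{\{t_1,\dots,t_n\}},\qquad\omega_n:=\sigma_n-\sigma_{n-1},\qquad\sigma:=\beta_{\{t_1,t_2,\dots\}}.
$$
These functions are continuous and nonnegative. They satisfy $\sum_n\omega_n=\sigma\le1$ and $\sigma(t_n)=1$. For each $N$,
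$$
\limsup_{s\to t}\sum_n|\omega_n(s)-\omega_n(t)|\le2(\sigma-\sigma_N)(t),
$$
so $t\mapsto(\omega_n(t))_n$ is continuous into $\ell_1$.

Choose increasing finite-dimensional subspaces $L_n$ with dense union, and put
$$
w(x):=(1+\|x\|^2)^{1/2},\qquad k_n(x):=\big(\operatorname{dist}(x,L_n)^2+n^{-2}\big)^{1/2}.
$$
These functions belong to $\mathcal C$ and have norm at most $2$. Moreover, $k_n\downarrow0$ pointwise. Set
$$
\kappa_t:=\sum_n\omega_n(t)k_n,\qquad h_t^1:=h_t^0+\varepsilon\sigma(t)w+\varepsilon\kappa_t.
$$
Then $h^1\in\mathcal H$ and $\|h^1-h^0\|\le4\varepsilon$.

Now let $h\in\mathcal H$ satisfy $\|h-h^1\|<\varepsilon/8$, and put $p_t:=h_t-h_t^1$. We write
$$
g_t=u_t+\varepsilon\kappa_t,\qquad u_t:=g_t^0+\varepsilon\sigma(t)w+p_t,\qquad u:=\sup_tu_t.
$$
The $u_t$ need not be convex. Fix $x$, $(x_i)$ and $\alpha$ as in (8).

If $d(t,\{t_1,\dots,t_N\})\ge r$, then $\sigma_N(t)=0$, and so $\kappa_t\le k_{N+1}$. Therefore $g^{(r)}(x)\le u(x)+\varepsilon k_{N+1}(x)$ for all $N$. It follows that
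$$
g^{(r)}(x)\le u(x).\tag{9}
$$

By (6), $|p_t|\le\varepsilon w/8$. The indices $t_n$ thus give $u(x)\ge g^0(x)+\frac78\varepsilon w(x)$. If $\sigma(t)<1/2$, then $u_t(x)\le g^0(x)+\frac58\varepsilon w(x)$. Hence
$$
u(x)=\sup\{u_t(x):\sigma(t)\ge1/2\}.\tag{10}
$$

Take $t$ with $\sigma(t)\ge1/2$. The function $u_t-p_t$ is weakly lsc, and $p_t$ is $(\varepsilon/8)$-Lipschitz. So
$$
\liminf_iu_t(x_i)\ge u_t(x)-\varepsilon\alpha/8.
$$
Lemma 3, applied to the partial sums of $\kappa_t$, gives
$$
\liminf_i\kappa_t(x_i)\ge\sigma(t)\alpha/2\ge\alpha/4.
$$
Consequently $\liminf_ig_t(x_i)\ge u_t(x)+\varepsilon\alpha/8$. Together with (9) and (10), this proves (8) with $c=\varepsilon/8$. □

Once (8) holds, raising the family near finitely many indices removes all contacts with $x$ in a given ball and slope in a given small ball. We regard $s\beta_F$ as a perturbation whose members are constant functions on $X$.

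**Lemma 5** *Let $X$ be reflexive, assume (H), and let $h\in\mathcal K(r,c)$. Given $a\in X^*$, $R\ge1$ and $s>0$, there is a nonempty finite $F\subset T$ with the following property. If $\tilde h\in\mathcal H$ and*
$$
\|\tilde h-(h+s\beta_F)\|<\frac{rs}{4R},
$$
*then $\{f_t+\tilde h_t\}$ has no $r$-contact $(x,\ell)$ with $\|x\|\le R$ and $\|\nabla\ell-a\|\le rc$.*

*Proof* We may assume that $C:=RB_X\cap\operatorname{dom}f$ is nonempty. Let $\mathcal A$ be the set of continuous affine functions $\ell$ such that
$$
\|\nabla\ell-a\|\le rc,\qquad\ell\le rg^{(r)}+(1-r)g\ \text{ on }C.
$$
Put $\eta:=rs/2$. We claim that some nonempty finite $F$ satisfies
$$
\max_{t\in F}g_t\ge\ell-\eta\ \text{ on }C,\quad\text{for all }\ell\in\mathcal A.\tag{11}
$$

Suppose not. For each $F$, choose $x_F\in C$ and $\ell_F\in\mathcal A$ with $\max_{t\in F}g_t(x_F)<\ell_F(x_F)-\eta$. The numbers $\ell_F(x_F)$ are bounded above, since the slopes are bounded and $\ell_F\le g$ at a fixed point of $C$. Direct the sets $F$ by inclusion. By reflexivity, there is a subnet $(x_i,\ell_i)$ such that
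$$
x_i\to x\in RB_X\ \text{weakly},\qquad\|x_i-x\|\to\alpha,\qquad\ell_i(x_i)\to\lambda\in[-\infty,\infty).
$$
Every $t$ eventually belongs to $F$, so
$$
g_t(x)\le\liminf_ig_t(x_i)\le\lambda-\eta\quad\text{for all }t\in T.
$$
Hence $\lambda$ is finite and $x\in C$. Using (8), we obtain
$$
g(x)\le\lambda-\eta,\qquad g^{(r)}(x)+c\alpha\le\lambda-\eta.\tag{12}
$$
On the other hand, $\ell_i\in\mathcal A$ implies
$$
\ell_i(x_i)\le rg^{(r)}(x)+(1-r)g(x)+\langle a,x_i-x\rangle+rc\|x_i-x\|.
$$
Passing to the limit and applying (12), we get
$$
\lambda\le r\big(g^{(r)}(x)+c\alpha\big)+(1-r)g(x)\le\lambda-\eta.
$$
This contradiction proves (11).

Take $F$ satisfying (11) and $\tilde h$ as in the statement. Put $\delta:=R\|\tilde h-(h+s\beta_F)\|<rs/4$ and $\tilde g:=\sup_t(f_t+\tilde h_t)$. The bump $\beta_F$ vanishes where $d(t,F)\ge r$, so it does not change the tail function of order $r$. By (6), on $C$ we have
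$$
\tilde g^{(r)}\le g^{(r)}+\delta,\qquad\max_{t\in F}g_t+s-\delta\le\tilde g\le g+s+\delta.
$$
If $(x,\ell)$ were a contact of the stated kind, then $\ell-(1-r)s-\delta$ would belong to $\mathcal A$. Then (11) would give
$$
\tilde g(x)\ge\ell(x)-(1-r)s-\delta-\eta+s-\delta=\ell(x)+\frac{rs}{2}-2\delta>\ell(x),
$$
contrary to the definition of a contact. □

*Proof (of Theorem 1)* Let $\mathcal N$ be the set of $h$ for which $\{g_t\}$ is not tight. By Lemma 4, each set
$$
\mathcal N_r:=\mathcal H\setminus\bigcup_{m\in\mathbb N}\mathcal K(r,1/m),\qquad r\in\mathcal R,
$$
is porous.

Since $X$ is separable and reflexive, $X^*$ has a countable dense subset $Q$. For $r\in\mathcal R$, $m,R\in\mathbb N$ and $a\in Q$, let $\mathcal N_{r,m,R,a}$ be the set of $h\in\mathcal K(r,1/m)$ for which $\{g_t\}$ has an $r$-contact $(x,\ell)$ with $\|x\|\le R$ and $\|\nabla\ell-a\|\le r/m$. As $\|s\beta_F\|=s$, Lemma 5 shows that this set is porous.

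These countably many porous sets cover $\mathcal N$. The remaining assertions follow from Proposition 1. □

For sequences, the nonconstant part of the perturbation can be fixed independently of the data.

**Corollary 1** *Let $X$ be separable and reflexive, and let $L_n$ be increasing finite-dimensional subspaces with dense union. Assume (H) with $T=\mathbb N$ discrete, and let $\varepsilon>0$. For all $b\in\ell_\infty$ outside a σ-porous set, the family*
$$
g_n:=f_n+\varepsilon\operatorname{dist}(\cdot,L_n)+b_n,\qquad n\in\mathbb N,
$$
*is tight. The same holds with $\ell_\infty$ replaced by the positive cone of $c_0$.*

*Proof* For $x\in\operatorname{dom}f$ we have $g^{(r)}(x)=\limsup_n(f_n(x)+b_n)$. For a net as in (8), Lemma 3 gives
$$
\liminf_ig_n(x_i)\ge f_n(x)+b_n+\varepsilon\alpha/2.
$$
So all these perturbations belong to $\mathcal K(r,\varepsilon/2)$. Adding $s\beta_F$ only increases finitely many coordinates of $b$. The proof of Theorem 1 therefore applies within either set of sequences. □

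*Remark 1* The proof of Theorem 1 only adds nonnegative combinations of $1$, $w$ and the $k_n$. The theorem thus remains true if $\mathcal C$ is replaced by any closed convex subcone containing these functions. In a separable Hilbert space we may take the convex Lipschitz functions of class $C^1$. If, in addition, $T$ is discrete, the $f_t$ are differentiable and $f$ is finite, then for generic such $h$ the set $\partial g(x)$ is a polytope at every point $x$.

The following example shows that the result is not confined to convex problems.

*Example 1* A set is *proximinal* if every point of the space has a nearest point in it. We show that every nonempty subset $M$ of an infinite-dimensional separable Hilbert space is within Hausdorff distance $2\varepsilon$ of a proximinal set, for each $\varepsilon>0$.

Let $(a_n)$ be a dense sequence in $M$. Choose $L_n$ as in Corollary 1, with $a_n\in L_n$. Let $S_n$ be the sphere of radius $\varepsilon$ about $a_n$ in the affine subspace $a_n+L_n^\perp$. The distance $\rho_n(x):=\operatorname{dist}(x,S_n)$ is attained, and
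$$
\rho_n(x)^2=\|x-a_n\|^2-2\varepsilon\operatorname{dist}(x,L_n)+\varepsilon^2.
$$
In particular, $\liminf_n\rho_n(x)\ge\varepsilon$.

Apply Corollary 1 to $f_n:=\langle a_n,\cdot\rangle-\frac12(\|a_n\|^2+\varepsilon^2)$, whose supremum is finite. Here $g_n=\frac12(\|\cdot\|^2-\rho_n^2)+b_n$. Writing $2b_n=s_n^2$ and using Proposition 1(c), we find $s_n\in[0,\varepsilon]$ with $s_n\to0$ and
$$
\inf_n\big(\rho_n(x)^2-s_n^2\big)<\liminf_n\rho_n(x)^2\quad\text{for all }x.
$$
The sets $C_n:=S_n+s_nB_X$ are proximinal, and $\operatorname{dist}(x,C_n)=(\rho_n(x)-s_n)^+$. The square of this number is at most $(\rho_n(x)^2-s_n^2)^+$. Hence
$$
\inf_n\operatorname{dist}(x,C_n)<\liminf_n\operatorname{dist}(x,C_n),
$$
so the infimum is attained. Thus $\bigcup_nC_n$ is the required set.

## 5 Necessity of the Assumptions

If $g$ is continuous at $x$ and $T_h(x)=\emptyset$, then (7) fails at $x$. We show first that this cannot be avoided in a nonreflexive space.

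We use James's criterion [16]: if $X$ is not reflexive, there are $z_k\in B_X$ and $a_n\in B_{X^*}$ such that
$$
\langle a_n,z_k\rangle\ge\tfrac12\quad(n\le k),\qquad\langle a_n,z_k\rangle=0\quad(n>k).\tag{13}
$$

**Theorem 2** *Let $X$ be a nonreflexive Banach space, let $T=\mathbb N$ be discrete, and let $f_n:=\langle a_n,\cdot\rangle$ with $a_n$ as in (13). For every $h\in\mathcal H$ with $\|h\|\le1/11$, there is $x\in B_X$ such that $T_h(x)=\emptyset$.*

*Proof* Put $\delta:=1/11$ and $H:=\limsup_nh_n$. The function $H$ is $\delta$-Lipschitz. Starting from $y_0:=0$, choose inductively $m_1<m_2<\cdots$ and points $y_k$ such that
$$
h_n(y_{k-1})\le H(y_{k-1})+\delta2^{-k}\quad(n>m_k),\qquad y_k:=y_{k-1}-2^{-k}z_{m_k}.
$$
Let $x:=\lim_ky_k$. Then $x\in B_X$ and $\|x-y_{k-1}\|\le2^{1-k}$.

For $m_k<n\le m_{k+1}$, we have
$$
-2^{-k}\le\langle a_n,x\rangle\le-2^{-k-1},\qquad h_n(x)-H(x)\le\delta2^{-k}+2\delta\,2^{1-k}<2^{-k-1}.
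$$
For $n\le m_1$, we have $\langle a_n,x\rangle\le-1/2$ and $h_n(x)-H(x)\le2\delta$. Thus $g_n(x)<H(x)$ for every $n$. Since $\langle a_n,x\rangle\to0$, we also have $\limsup_ng_n(x)=H(x)$. So $g(x)=H(x)$, and no index is active. □

When $X$ is finite-dimensional, one can take $L_n=X$ in Corollary 1, and only constants remain. In infinite dimension even affine perturbations are insufficient. The argument adapts a known one on countable boundaries, going back to Lindenstrauss and Fonf (see [9]).

**Theorem 3** *Let $X$ be an infinite-dimensional separable Banach space. There is a bounded sequence of continuous linear functions $f_n$ with the following property: if all $h_n$ are affine and $\|h\|\le1/11$, then $T_h(x)=\emptyset$ for some $x\in X$.*

*Proof* By Theorem 2, we may assume that $X$ is reflexive. Let $(f_n)$ be dense in the unit sphere of $X^*$, and suppose that $T_h(x)\ne\emptyset$ for all $x$. Write
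$$
g_n=\langle c_n,\cdot\rangle+b_n,\qquad e_n:=\frac{c_n}{1-b_n},\qquad p:=\sup_n\langle e_n,\cdot\rangle.
$$
Then $\frac13\|\cdot\|\le p\le3\|\cdot\|$, and $g_n(x)-1=(1-b_n)(\langle e_n,x\rangle-1)$.

If $p(x)=1$, it follows that $g(x)=1$, and an active index $n$ satisfies $\langle e_n,x\rangle=1$. By homogeneity, the supremum defining $p$ is attained everywhere. Hence $q:=\sup_n(1+\frac1n)\langle e_n,\cdot\rangle$ satisfies
$$
q(x)>p(x)\ge\limsup_n\big(1+\tfrac1n\big)\langle e_n,x\rangle\quad\text{for }x\ne0.
$$

The weakly compact convex set $\{q\le1\}$ has an extreme point $x$, and necessarily $q(x)=1$. There are $N$ and $\eta>0$ such that $(1+\frac1n)\langle e_n,x\rangle\le1-\eta$ for $n>N$. Choose a small $v\ne0$ annihilated by $e_1,\dots,e_N$. Then $q(x\pm v)\le1$, which contradicts extremality. □

**Corollary 2** *For a separable Banach space $X$, the following are equivalent.*

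*(i) $X$ is reflexive.*

*(ii) For every family satisfying (H), formula (7) holds for all $h$ outside a σ-porous subset of $\mathcal H$.*

*(iii) Every bounded sequence of continuous linear functions on $X$ has arbitrarily small perturbations $h\in\mathcal H$ such that $T_h(x)\ne\emptyset$ for all $x\in X$.*

*Proof* Theorem 1 gives (i) ⇒ (ii). In the setting of (iii), $g$ is Lipschitz and so subdifferentiable everywhere; this gives (ii) ⇒ (iii). Theorem 2 gives (iii) ⇒ (i). □

*Remark 2* Completeness of $T$ cannot be omitted from Theorem 1. Take $T=\mathbb Q\cap[0,1]$ with its usual metric, and $f_t=0$. For each $t$, the set $\{h:t\in T_h(0)\}$ is closed. It is nowhere dense, as one sees by adding a bump at a nearby index. So $T_h(0)=\emptyset$ for a residual set of $h$.

We do not know whether Theorem 1 extends to nonseparable reflexive spaces.

## 6 An Application to Optimality Conditions

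Consider the program
$$
(\mathcal P_h):\qquad\text{minimize }\varphi(x)\quad\text{subject to }g_t(x)\le0,\ t\in T,
$$
where $\varphi$ is proper and convex. For a feasible point $\bar x$, put $A(\bar x):=\{t\in T:g_t(\bar x)=0\}$.

The multiplier rules in [3, Section 5] and the dual problem with summable multipliers in [13] attach multipliers to limit functions. For generic constraints this is unnecessary. The exceptional set below depends neither on the objective nor on the point.

**Theorem 4** *Let $X$ be separable and reflexive, assume (H), and let $h\in\mathcal H\setminus\mathcal N$, with $\mathcal N$ as in Theorem 1. Suppose that $g(x_0)<0$ for some $x_0\in\operatorname{dom}\varphi$, and let $\bar x\in\operatorname{dom}\varphi$ be feasible.*

*(a) Let $\varphi$ be finite and continuous. Then $\bar x$ is optimal if and only if there is a finite Radon measure $\nu\ge0$ on $T$, carried by $A(\bar x)$, such that $\bar x$ minimizes $\varphi+\int_Tg_t\,d\nu(t)$ over $\operatorname{dom}f$.*

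*(b) Let $T$ be discrete and $f$ finite on $X$. Then $A(\bar x)$ is finite, and $\bar x$ is optimal if and only if there are $\lambda_t\ge0$, $t\in A(\bar x)$, such that*
$$
0\in\partial\varphi(\bar x)+\sum_{t\in A(\bar x)}\lambda_t\,\partial g_t(\bar x).
$$

*Proof* The set $A(\bar x)$ equals $T_h(\bar x)$ if $g(\bar x)=0$, and is empty otherwise. Its finiteness in (b) follows from Proposition 1(c). In both cases, the stated condition implies optimality by evaluation at feasible points.

Conversely, let $\bar x$ be optimal. Apply (F2) to $\varphi-\varphi(\bar x)$ and $g$ on $\operatorname{dom}\varphi\cap\operatorname{dom}f$. The weight of the first function is positive, because $g(x_0)<0$. Hence there is $\lambda\ge0$ such that $\lambda g(\bar x)=0$ and $\bar x$ minimizes $\varphi+\lambda g$ over $\operatorname{dom}f$.

If $\lambda=0$, take zero multipliers. Otherwise $g(\bar x)=0$. One of $\varphi$ and $g$ is finite and continuous, so the Moreau–Rockafellar rule gives $x^*\in\partial g(\bar x)$ with $-\lambda x^*\in\partial\varphi(\bar x)$.

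In case (a), formula (2) for $\{g_t\}$ gives a probability measure $\mu$, carried by $A(\bar x)$, with $x^*\in\partial g_\mu(\bar x)$. We take $\nu:=\lambda\mu$. In case (b), Proposition 1(c) writes $x^*$ as a convex combination of subgradients of the $g_t$, $t\in A(\bar x)$. □

In case (b), an optimal $\bar x$ also solves the finite program whose constraints are indexed by $A(\bar x)$. So one generic perturbation of the constraints reduces every such solvable program satisfying Slater's condition to a finite subprogram, whatever its convex objective.

## References

1. Caro, S., Hantoute, A.: Explicit data-dependent characterizations of the subdifferential of convex pointwise suprema and optimality conditions. arXiv:2602.12821 (2026)
2. Čoban, M.M., Kenderov, P.S., Revalski, J.P.: Generic well-posedness of optimization problems in topological spaces. Mathematika **36**, 301–324 (1989)
3. Correa, R., Hantoute, A., López, M.A.: Subdifferential of the supremum via compactification of the index set. Vietnam J. Math. **48**, 569–588 (2020)
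4. Correa, R., Hantoute, A., López, M.A.: Subdifferential of the supremum function: moving back and forth between continuous and non-continuous settings. Math. Program. **189**, 217–247 (2021)
5. Deville, R., Procházka, A.: A parametric variational principle and residuality. J. Funct. Anal. **256**, 3568–3587 (2009)
6. Deville, R., Revalski, J.P.: Porosity of ill-posed problems. Proc. Am. Math. Soc. **128**, 1117–1124 (2000)
7. Fan, K.: Minimax theorems. Proc. Natl. Acad. Sci. USA **39**, 42–47 (1953)
8. Fan, K., Glicksberg, I., Hoffman, A.J.: Systems of inequalities involving convex functions. Proc. Am. Math. Soc. **8**, 617–622 (1957)
9. Fonf, V.P., Lindenstrauss, J., Phelps, R.R.: Infinite dimensional convexity. In: Johnson, W.B., Lindenstrauss, J. (eds.) Handbook of the Geometry of Banach Spaces, vol. 1, pp. 599–670. North-Holland, Amsterdam (2001)
10. Gaumont, D., Kamburova, D., Revalski, J.P.: Generic variational principles for supinf problems with constraints. arXiv:2609.28289 (2026)
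11. Georgiev, P.G.: Parametric Borwein–Preiss variational principle and applications. Proc. Am. Math. Soc. **133**, 3211–3225 (2005)
12. Goberna, M.A., López, M.A., Todorov, M.I.: A generic result in linear semi-infinite optimization. Appl. Math. Optim. **48**, 181–193 (2003)
13. Hantoute, A., Kruger, A.Y., López, M.A.: Strong duality in infinite convex optimization. arXiv:2507.04217 (2025)
14. Hantoute, A., López, M.A., Zălinescu, C.: Subdifferential calculus rules in convex analysis: a unifying approach via pointwise supremum functions. SIAM J. Optim. **19**, 863–882 (2008)
15. Ioffe, A.D., Levin, V.L.: Subdifferentials of convex functions. Tr. Mosk. Mat. Obshch. **26**, 3–73 (1972)
16. James, R.C.: Weak compactness and reflexivity. Israel J. Math. **2**, 101–119 (1964)
17. Pérez-Aros, P.: Subdifferential formulae for the supremum of an arbitrary family of functions. SIAM J. Optim. **29**, 1714–1743 (2019)
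18. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
19. Valadier, M.: Sous-différentiels d'une borne supérieure et d'une somme continue de fonctions convexes. C. R. Acad. Sci. Paris Sér. A-B **268**, A39–A42 (1969)
20. Zălinescu, C.: Convex Analysis in General Vector Spaces. World Scientific, River Edge (2002)
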